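# Local Full-Rank Factorizations of the Thin-Plate Spline Prior on a Square Lattice

Claude

*Autonomous unpublished manuscript*

A Gaussian Markov random field is easy to make spatially adaptive when its precision matrix has a full-rank factor with local rows. We study how closely such a factor can match the thin-plate penalty with free edges on a square lattice of $n$ sites. Accuracy is measured by the relative condition number of the two unweighted quadratic forms. For full-rank factors of bounded range this number must diverge, and for stencils of fixed period it is at least of order $n^{1/2}$. We construct aperiodic full-rank factors of bounded range for which it is $n^{o(1)}$. More generally, with $q$ redundant rows and a range $r$ above an absolute constant, it can be kept bounded if and only if $n/\{r^2(q+1)\}$ is bounded.

**Key Words:** Boundary correction; Intrinsic autoregression; Normalizing constant; Spectral equivalence.

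## 1. INTRODUCTION

Bayesian spatial smoothing often starts from the thin-plate penalty

$$\iint (f_{uu}^2+2f_{uv}^2+f_{vv}^2)\,du\,dv. \tag{1.1}$$

On a lattice, (1.1) becomes a quadratic form $z'Az$. It defines an intrinsic Gaussian Markov random field (GMRF) that leaves planes unpenalized (Terzopoulos 1988; Rue and Held 2005). To let the smoothing vary over space, one writes $A=B'B$, with each row of $B$ confined to a small neighborhood, and replaces $A$ by $B'\Lambda B$ for a random diagonal $\Lambda$. The normalizing constant then depends on $\Lambda$ through a large determinant (Brezger, Fahrmeir, and Hennerfeind 2007).

Yue and Speckman (2010) avoided this determinant by using a factor with linearly independent rows. They took the five-point Laplacian, added first differences along the edges, and deleted a corner row. The resulting prior penalizes planes, so it differs from (1.1). They also remarked that the other available GMRFs did not seem to admit the required factorization. This raises the question of whether a better local factor could recover (1.1), at least up to a constant. On a torus there is no obstacle, because the Laplacian is an exact factor with one redundant row.

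We show that on the square the answer is negative, even if every stencil may be chosen separately. For stencils of bounded range, a bounded relative condition number requires a number of redundant rows proportional to the number $n$ of sites. On the other hand, a stencil of fixed period with local edge corrections loses a factor of order at least $n^{1/2}$, whereas we construct a full-rank factor of bounded range that loses only $n^{o(1)}$.

Several earlier results are related. Conditional autoregressions can be rewritten as simultaneous ones if locality is not required (Ver Hoef, Hanks, and Hooten 2018). The accurate sparse Cholesky factors of Schäfer, Katzfuss, and Owhadi (2021) include rows that reach across the domain. Local factors and preconditioners of prescribed sparsity for the Poisson equation were studied by Gustafsson (1978) and Greenbaum and Rodrigue (1989). The closest obstruction we know is the theorem of Guest and Hutchinson (2003) that a periodic truss cannot be both statically and kinematically determinate; see Lubensky et al. (2015) for a review. Our periodic bound adapts their counting argument. Our general bound allows both aperiodicity and redundancy.

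The proofs borrow several devices. The sign property of determinants in Section 3 comes from compensated compactness (Tartar 1979). Rigid pieces that meet near points appear in the composites of Milton and Cherkaev (1995). Our recursion is balanced as in Alon et al. (1995), and the projections in Section 4.5 follow Ciesielski and Figiel (1983).

Section 2 gives the definitions and results. The lower bound is proved in Section 3 and the upper bound in Section 4. Section 5 discusses what remains open.

## 2. FACTORS OF THE THIN-PLATE PRIOR ON A LATTICE

### 2.1 RANGE, EXCESS, AND DISTORTION

Let $V_m=\{1,\ldots,m\}^2$, with $m\ge3$ and $n=m^2$. Lattice distances are in the maximum norm, and $D_1,D_2$ are the forward difference operators. The *differences* of $z\in\mathbb R^{V_m}$ at $x$ are

$$D_1^2z(x),\qquad \sqrt2\,D_1D_2z(x),\qquad D_2^2z(x),$$

each included when its stencil lies in $V_m$. Collect them in a vector $\nabla^2z$ and define $A$ by $z'Az=\|\nabla^2z\|^2$. The null space of $A$ consists of the affine functions. Unless stated otherwise, $c$ and $C$ denote positive absolute constants that may change between occurrences.

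A *factor* is a real matrix $B$ with the same null space as $A$. We describe it by three numbers.

- Its *range* is the largest diameter of the support of a row.
- Its *excess* is the number of rows minus $(n-3)$. Excess zero means full row rank.
- Its *distortion* is the least $\kappa$ such that, after multiplying $B$ by a scalar,

$$\kappa^{-1}\|\nabla^2z\|^2\le\|Bz\|^2\le\|\nabla^2z\|^2\qquad\text{for all }z. \tag{2.1}$$

Thus the two priors give variances within a factor $\kappa$ of each other to every contrast that annihilates planes. A matrix with a different null space, such as that of Yue and Speckman, satisfies (2.1) for no finite $\kappa$.

The excess is the order of the determinant left in the normalizing constant. Write $|\cdot|_+$ for the product of the nonzero eigenvalues, and let the columns of $U$ be an orthonormal basis of the null space of $B'$. For positive diagonal $\Lambda$, Jacobi's identity for complementary minors gives

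$$|B'\Lambda B|_+=|B'B|_+\,|\Lambda|\,|U'\Lambda^{-1}U|. \tag{2.2}$$

### 2.2 PERIODIC STENCILS

The following fact covers the interior Laplacian with any $O(m)$ edge corrections of bounded range.

**Fact 1.** *Fix $r$, $p$, and $K$. Suppose a factor has range at most $r$, and all but $Km$ of its rows are translates by $(p\mathbb Z)^2$ of at most $p^2$ stencils. Then $\kappa\ge c(r,p,K)\,m$.*

**Proof:** Consider sums of a homogeneous quadratic and a $p$-periodic function with mean zero. They form a space of dimension $p^2+2$ that contains no nonzero affine function. Each stencil annihilates affine functions, so all its translates agree on this space. Some unit vector $z$ in the space is therefore annihilated by all the periodic rows.

The differences of $z$ are periodic and bounded, and $\|\nabla^2z\|^2\ge c(p)m^2$ for large $m$. Under (2.1) the entries of $B$ are bounded, so every remaining row takes a bounded value at $z$. Hence $\|Bz\|^2=O(m)$. For small $m$, use $\kappa\ge1$. □

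### 2.3 MAIN RESULTS

For integers $1\le r\le m$ and $q\ge0$, put

$$N=\frac{n}{r^2(q+1)},\qquad L=\max(3,\log N).$$

**Theorem 1.** *Every factor on $V_m$ with range at most $r$ and excess at most $q$ has distortion*

$$\kappa\ge c\,(L/\log L)^{1/2}.$$

**Theorem 2.** *There is an absolute constant $r_0$ such that, whenever $r_0\le r\le m$ and $q\ge0$, some factor on $V_m$ with range at most $r$ and excess at most $q$ has distortion*

$$\kappa\le\exp\{C(L\log L)^{1/2}\}.$$

For $r\ge r_0$, bounded distortion is therefore attainable exactly when $N$ is bounded. In particular, a full-rank factor of bounded distortion must have a row that spans a fixed fraction of the width of the lattice. With $r=r_0$ and $q=0$, the best distortion tends to infinity but is $n^{o(1)}$.

### 2.4 TWO STANDARD TOOLS

A set as a subscript restricts a norm to that set. On a lattice square $Q$ of side $\ell\ge3$, the least squares affine fit $p$ to $z$ satisfies the Poincaré inequality

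$$\|z-p\|_Q+\ell\|\nabla(z-p)\|_Q\le C\ell^2\|\nabla^2z\|_Q. \tag{2.3}$$

Consequently, a linear form of bounded range and bounded coefficients that annihilates affine functions is a bounded combination of nearby differences.

The second tool is interpolation. For $\zeta\in\mathbb R^{V_m}$, let $\pi_v$ be the affine function with value $\zeta(v)$ at $v$ and slopes equal to the forward first differences there. Backward differences are used where forward ones do not exist. Take a smooth partition of unity $(\psi_v)$ on $[0,m+2]^2$ with bounded first and second derivatives. Choose it so that $\psi_v$ has support of bounded diameter and equals one within distance $1/3$ of $v$. Set

$$\mathcal I\zeta=\sum_v\psi_v\pi_v.$$

This map is local, reproduces affine functions, and agrees with $\pi_v$ within distance $1/3$ of $v$. For nearby $u$ and $v$, the function $\pi_u-\pi_v$ vanishes when $\zeta$ is affine. Hence

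$$|\nabla^j(\mathcal I\zeta-\pi_v)(x)|\le C\|\nabla^2\zeta\|_{[v]},\qquad j=0,1,2,\quad |x-v|\le2. \tag{2.4}$$

Here and below, $[v]$ denotes a neighborhood of $v$ of bounded radius.

## 3. THE LOWER BOUND

We represent a twist of the four corners by a stress field built from the rows of $B$. Local averages of this field must be indefinite on a substantial set. Where the rows are nearly independent, an indefinite average forces the field to oscillate. This happens at every scale, and the oscillations eventually exceed the total energy available.

### 3.1 A STRESS FIELD FOR THE CORNER TWIST

Assume (2.1). We work with fields of symmetric $2\times2$ matrices in $L^2(\mathbb R^2)$, with the Frobenius inner product and the unitary Fourier transform. In this section $|\cdot|$ is Euclidean. With $\theta=\theta(\omega)=\omega/|\omega|$, define

$$\widehat{PG}(\omega)=\{\theta'\hat G(\omega)\theta\}\,\theta\theta'.$$

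This is the orthogonal projection onto the closed span of the Hessians. We often use the bound $|\theta(\omega+\eta)-\theta(\omega)|\le2|\eta|/|\omega|$.

For a function $Z$ with square-integrable Hessian, let $\sigma Z$ be its restriction to $V_m$. The Sobolev and Poincaré inequalities give $\|\nabla^2\sigma Z\|\le C\|\nabla^2Z\|$. Conversely, every $z$ equals $\sigma Z$ for some $Z$ with $\|\nabla^2Z\|\le C\|\nabla^2z\|$. To see this, extend $\mathcal Iz$ from the square to the plane; by scaling, the extension constant does not depend on $m$.

Consider the contrast

$$\ell(z)=2\{z(1,1)-z(1,m)-z(m,1)+z(m,m)\}=2\sum_xD_1D_2z(x).$$

Since $|\ell(z)|\le\sqrt{2\kappa}\,m\|Bz\|$, there is a vector $w$ with $w'Bz=\ell(z)$ for all $z$ and $\|w\|^2\le2\kappa m^2$. Also,

$$\ell(\sigma Z)=\langle E1_S,\nabla^2Z\rangle,\qquad S=[1,m]^2,\quad E=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

Tile the plane with squares $Q$ of side $r$ and centers $x_Q$. Assign each row to a square that meets its support, assigning zero rows anywhere in $S$. This divides $B$ and $w$ into blocks $B_Q$ and $w_Q$. The rows of $B_Q$ are supported in the concentric square $3Q$.

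Subtract from $Z$ its affine fit on $4Q$, and multiply by a cutoff that is one on $3Q$ and supported in $4Q$. This leaves $B_Q\sigma Z$ unchanged, so (2.1) gives $\|B_Q\sigma Z\|\le C\|\nabla^2Z\|_{4Q}$. By Riesz representation there is a field $M_Q$, supported in $4Q$, with

$$w_Q'B_Q\sigma Z=\langle M_Q,\nabla^2Z\rangle,\qquad \|M_Q\|\le C\|w_Q\|.$$

Put $M=\sum_QM_Q$ and $M_0=M-E1_S$. The compactly supported field $M_0$ is orthogonal to the Hessians of all smooth functions, including quadratics. Therefore

$$PM_0=0,\qquad \int M_0=0,\qquad \|M\|^2+\|M_0\|^2\le C\kappa m^2. \tag{3.1}$$

### 3.2 TESTING WITH LOCAL WAVES

Let $\varepsilon=e^{-C_1\kappa}$ and $T=C_2\kappa$, where $C_1,C_2$ are large absolute constants. For a small absolute constant $c_1$, fix a scale $a$ with

$$rT^2\le a\le a_*:=c_1\varepsilon m/\sqrt{q+1}. \tag{3.2}$$

Dilate a fixed smooth, real, even function to obtain $\chi$ with $\|\chi\|=1$ and support in the disk of radius $a$. Write $\chi_y=\chi(\cdot-y)$ and $\bar G=\chi^2*G$. Split

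$$M=M_{\rm lo}+M_{\rm mid}+M_{\rm hi}$$

by cutting the Fourier transform at $|\omega|=1/(aT)$ and $|\omega|=T^2/a$.

Let $\Pi$ be the orthogonal projection onto the null space of $B'$, so that $\operatorname{tr}\Pi\le q$. Call $y\in\mathbb R^2$ *good* if the entries $\Pi_{ii}$ sum to at most $1/2$ over the rows assigned to squares with $|x_Q-y|\le a$. The points that are not good have total area at most $Ca^2q$. Define

$$\Omega=\{y:\ y\text{ is good and }\det\bar M(y)\le0\}.$$

**Lemma 1.** *Under (3.2),*

$$\int_\Omega|\bar M|^2\le C\kappa\left(\|M_{\rm mid}\|^2+\kappa m^2T^{-2}+am\right).$$

**Proof:** Put $\lambda=T/a$. For $y\in\Omega$, choose $\xi$ with $|\xi|=\lambda$ and $\xi'\bar M(y)\xi=0$. Define

$$\phi(x)=\chi_y(x)e^{i\xi'x},\qquad w^\phi=(\phi(x_Q)w_Q)_Q,\qquad M^\phi=\sum_Q\phi(x_Q)M_Q.$$

The norm of a principal submatrix of $\Pi$ is at most its trace. Because $y$ is good, $\|\Pi w^\phi\|^2\le\|w^\phi\|^2/2$. Applying (2.1) to real and imaginary parts gives

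$$\|M^\phi\|\le C\|w^\phi\|\le C\|(I-\Pi)w^\phi\|\le C\sqrt\kappa\sup_{\|\nabla^2z\|\le1}|(w^\phi)'Bz|\le C\sqrt\kappa\,\|PM^\phi\|.$$

By Cauchy–Schwarz, $|\bar M(y)|\le\|\phi M\|$. Hence

$$|\bar M(y)|^2\le C\kappa\{\|P(\phi M)\|^2+\|M^\phi-\phi M\|^2\}. \tag{3.3}$$

We bound the right side by quantities that do not depend on the direction of $\xi$, and integrate them over all $y$.

*Discretization.* We have $|\nabla\phi|\le C\lambda/a$, and only squares within distance $Ca$ of $y$ contribute to $M^\phi-\phi M$. The integral of the last term is thus at most $Cr^2\lambda^2\|w\|^2\le C\kappa m^2T^{-2}$.

*Middle frequencies.* Here $\|P(\phi M_{\rm mid})\|^2\le\|\chi_yM_{\rm mid}\|^2$, whose integral is $\|M_{\rm mid}\|^2$.

*Low frequencies.* The Fourier multiplier of $G\mapsto\bar G$ has modulus at most $\min\{1,C/(a|\omega|)\}$ and differs from one by at most $a|\omega|$. Plancherel's theorem gives

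$$\int\|\chi_y\{M_{\rm lo}-M_{\rm lo}(y)\}\|^2dy\le T^{-2}\|M\|^2,\qquad \|M_{\rm lo}-\bar M\|^2\le CT^{-2}\|M\|^2+\|M_{\rm mid}\|^2.$$

We may therefore replace $M_{\rm lo}$ by the constant matrix $\bar M(y)$. By the choice of $\xi$,

$$\|P(\phi\bar M(y))\|\le C|\bar M(y)|\,\|\nabla\chi\|/\lambda\le C|\bar M(y)|/T.$$

The square of this bound integrates to at most $CT^{-2}\|M\|^2$.

*High frequencies.* With $G_y=\chi_yM_{\rm hi}$,

$$\|P(\phi M_{\rm hi})\|^2\le2\|PG_y\|^2+C\int|\hat G_y(\omega)|^2\min(1,\lambda/|\omega|)^2\,d\omega.$$

For any scalar $f\in L^2$, Plancherel's theorem in $y$ gives

$$\int|\widehat{\chi_yf}(\omega)|^2dy=\int|\hat\chi(\eta)|^2|\hat f(\omega-\eta)|^2d\eta.$$

Apply this identity, substitute $\omega+\eta$ for $\omega$, and use $\min(1,\lambda/|\omega+\eta|)\le(\lambda+|\eta|)/|\omega|$. The integrated high-frequency term is at most

$$C\|PM_{\rm hi}\|^2+C\iint|\hat\chi(\eta)|^2|\hat M_{\rm hi}(\omega)|^2\frac{(\lambda+|\eta|)^2}{|\omega|^2}\,d\eta\,d\omega\le C\|PM_{\rm hi}\|^2+CT^{-2}\|M\|^2.$$

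Finally, $PM=P(E1_S)$, and the averaging multiplier has modulus at most $1/2$ at high frequencies. Thus $\|PM_{\rm hi}\|^2\le C\|1_S-\overline{1_S}\|^2\le Cam$.

Inserting these bounds in (3.3) and using (3.1) proves the lemma. □

### 3.3 INDEFINITE AVERAGES

We use two results on the space BMO of functions of bounded mean oscillation. Let $\mathcal M$ be the Hardy–Littlewood maximal operator.

- If $0<\mathcal Mf<\infty$ almost everywhere, then $\|\log\mathcal Mf\|_{\rm BMO}\le C$ (Coifman and Rochberg 1980).
- The commutator of multiplication by $g$ with a fixed Fourier multiplier, smooth away from zero and homogeneous of degree zero, has $L^2$ operator norm at most a constant times $\|g\|_{\rm BMO}$ (Coifman, Rochberg, and Weiss 1976).

The second result applies to the entries of $P$.

**Lemma 2.** *Under (3.2), $\int_\Omega|\bar M|^2\ge m^2$.*

**Proof:** For a real symmetric field $G$,

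$$\int\det G=\int\{\operatorname{Re}(\hat G_{11}\overline{\hat G_{22}})-|\hat G_{12}|^2\}\le\|PG\|\,\|G\|. \tag{3.4}$$

Indeed, the middle integrand is invariant under rotations of the matrix, so it can be evaluated in a frame whose first vector is $\theta$.

Enlarge $S$ by $Ca$ to a square $S_1$ that contains the supports of $\bar M$ and $\bar M_0$ and has area at least $m^2$. Let $F$ consist of the points that are not good, together with the points of $S_1$ where $\overline{1_S}\ne1$. Then

$$|F|\le C(a^2q+am)\le\varepsilon m^2,$$

and $\bar M=E+\bar M_0$ on $S_1\setminus F$. To remove $F$, put

$$g=\max\left\{0,\ 1+\frac{2\log\mathcal M1_F}{\log(1/\varepsilon)}\right\},\qquad u=1-g.$$

Then $0\le u\le1$, $u=0$ almost everywhere on $F$, and $\|g\|_{\rm BMO}\le C/(C_1\kappa)$. The weak maximal inequality gives $|\{u\ne1\}|\le C\sqrt\varepsilon\,m^2$.

Since $P\bar M_0=0$, the commutator bound gives $\|P(u\bar M_0)\|\le C\|\bar M_0\|/(C_1\kappa)$. By (3.1) and (3.4),

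$$\int u^2\det\bar M_0\le Cm^2/C_1.$$

Since $\int\bar M_0=0$, we also have

$$\left|\int u^2\bar M_0\right|=\left|\int(u^2-1)\bar M_0\right|\le C\varepsilon^{1/4}\sqrt\kappa\,m^2.$$

Now $\det(E+\bar M_0)=-1-2(\bar M_0)_{12}+\det\bar M_0$. For $C_1$ large enough, uniformly in $\kappa\ge1$,

$$\int_{S_1}u^2\det\bar M\le m^2\left(-1+C\sqrt\varepsilon+C\varepsilon^{1/4}\sqrt\kappa+C/C_1\right)\le-m^2/2.$$

Up to a null set, the integrand is negative only on $\Omega$. The inequality $-\det\bar M\le|\bar M|^2/2$ finishes the proof. □

### 3.4 COUNTING SCALES

**Proof of Theorem 1:** For large $C_1$ and $C_2$, the last two terms in Lemma 1 contribute at most $m^2/2$. Lemma 2 then gives $\|M_{\rm mid}\|^2\ge cm^2/\kappa$ at every scale satisfying (3.2).

The middle frequency bands for $a=rT^{2+3j}$, $j=0,1,\ldots$, are disjoint. By (3.1), at most $C\kappa^2$ of these scales can satisfy (3.2). Hence $a_*\le rT^{C\kappa^2}$, and taking logarithms gives

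$$\log N\le C\kappa^2\log(2\kappa).$$

Together with $\kappa\ge1$, this proves the theorem. □

## 4. THE CONSTRUCTION

The main step refines the lattice by a large ratio $\rho$ while keeping the range bounded and the excess unchanged. Its cost has a multiplicative part that is logarithmic in $\rho$ and an additive part that is polynomial in $\rho$.

### 4.1 NETWORKS WITH AUXILIARY VARIABLES

A *$K$-network* on $V_m$ has unknowns $z\in\mathbb R^{V_m}$, auxiliary variables $s$, and a list of linear forms called rows. Each auxiliary variable and each row is attached to a site, with at most $K$ of either kind per site. Each row combines differences and auxiliary variables within distance $K$ of its site, with coefficients bounded by $K$.

The excess of a network is the number of rows minus the number of unknowns (including $s$) plus three. Writing $f$ for the vector of row values, we say that the network has *gain* $\Gamma\ge1$ if

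$$\|\nabla^2z\|+\|s\|\le\Gamma\|f\|\qquad\text{for all }z,s.$$

A network without auxiliary variables is *plain*. A plain $K$-network with gain $\Gamma$ is a factor with range at most $2K+2$ and distortion at most $C(K)\Gamma^2$.

We need two operations. The first is *splitting* a long row. Suppose a row is $a=\sum_{x\in S}a_x$, where $S$ is connected and $a_x$ combines differences and variables attached at $x$. Let $\omega_x$ be the Euclidean norm of the coefficients of $a_x$. Put a new variable $s_e$ on each edge of an oriented spanning tree of $S$, and let $\operatorname{div}s(x)$ be the net outflow at $x$. For $\epsilon>0$, replace $a$ by the rows

$$f_x=\frac{a_x+\epsilon\operatorname{div}s(x)}{\omega_x+\epsilon},\qquad x\in S.$$

The new rows are local, their coefficients are at most one in absolute value, and the excess is unchanged. Let $u$ be the vector of differences and old variables occurring in $a$. Summing $(\omega_x+\epsilon)f_x$ over $S$, or over one side of a tree edge, gives

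$$|a|\le W\|f\|_S,\qquad \epsilon|s_e|\le W(\|f\|_S+\|u\|),\qquad W=\|\omega\|+\epsilon|S|^{1/2}. \tag{4.1}$$

The second operation is *filling*. Every site $x$ outside a chosen set $U$ receives the row $(Az)(x)$, which is a bounded combination of nearby differences.

**Lemma 3.** *Suppose each site lies in a lattice square of side at most $\ell$ that contains three noncollinear sites of $U$, where $\ell\ge3$. Then, for all $z$ and $\tilde z$,*

$$\|\nabla^2z\|\le2\|\nabla^2\tilde z\|+C\|z-\tilde z\|_U+\ell^C\|Az\|_{U^c}.$$

**Proof:** Write $z-\tilde z=e_0+e$, with $e_0$ supported on $U$ and $e$ on $U^c$. On each of the given squares, (2.3) controls the affine fit to $e$ at three noncollinear sites. It therefore controls the fit on the whole square, with a loss polynomial in $\ell$. Summing gives $\|e\|\le\ell^C\|\nabla^2e\|$. The identity $\|\nabla^2e\|^2=e'A(z-\tilde z-e_0)$ now yields

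$$\|\nabla^2e\|\le\ell^C\|Az\|_{U^c}+\|\nabla^2\tilde z\|+C\|e_0\|.$$

The lemma follows from the triangle inequality. □

### 4.2 RESTORING A FIXED RANGE

The next lemma prevents the range from growing during the recursion.

**Lemma 4.** *There is an absolute constant $K_1$ with the following property. For every $K$ there is an integer $b$ such that any $K$-network on $V_m$ with gain $\Gamma$ yields a plain $K_1$-network on $V_M$ whenever $\lfloor M/b\rfloor=m$. The new network has the same excess and gain $C(K)\Gamma$.*

**Proof:** We refine twice. The first refinement is a crossbar layout.

For every difference $\delta$, add a variable $t_\delta$ and the row $t_\delta-\delta$, and replace $\delta$ by $t_\delta$ in the old rows. This preserves the excess and multiplies the gain by at most $C(K)$. Take $b_1=(K+3)(4K+1)^2$. Color the variables with $0,\ldots,b_1-1$ so that variables within distance $2K$ have different colors. Color the old rows in the same way.

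On a lattice of side $M_1$ with $\lfloor M_1/b_1\rfloor=m$, associate with $v$ the block $b_1v-\{0,\ldots,b_1-1\}^2$. Represent the old field by $\zeta(v)=z(b_1v)$, and proceed as follows.

1. Give a variable of color $i$ at $v$ the horizontal segment at height $b_1v_2-i$ through the blocks within distance $K$ of $v$. Place a copy of the variable at each site of the segment, and add as rows the differences of consecutive copies.
2. Give each old row the analogous vertical segment. It crosses the segments of all its variables. Use the copies at these crossings, and split the row along its segment with $\epsilon=1$.
3. For $\delta$ at $v$, express $t_\delta-\delta(\zeta)$ through a copy of $t_\delta$ in block $v$ and the fine differences in the blocks within distance two of $v$. Split this row over those blocks with $\epsilon=1$.
4. Fill outside $U=b_1V_m$.

These steps preserve the excess. Parallel segments are disjoint by the coloring, so the result is a $K_0$-network with $K_0$ independent of $K$. By (4.1) and the old gain, $\nabla^2\zeta$ and the vector of all copies have norm at most $C(K)\Gamma\|f\|$. Lemma 3 with $\tilde z(x)=\mathcal I\zeta(x/b_1)$ gives the same bound for $\nabla^2z$. Then (4.1) gives it for the tree variables.

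For the second refinement, fix an absolute $b_2$ with $b_2^2>K_0$. On a lattice of side $M$ with $\lfloor M/b_2\rfloor=M_1$, use the coordinates

$$\zeta(v)=z(b_2v),\qquad t(x)=z(x)-\mathcal I\zeta(x/b_2)\quad(x\notin b_2V_{M_1}).$$

Each $t(x)$ and each difference of $\zeta$ is a bounded local form that annihilates affine functions. Moreover, $\|\nabla^2z\|\le C(\|\nabla^2\zeta\|+\|t\|)$. Identify the auxiliary variables at $v$ with distinct $t(x)$ in its block, and add the row $t(x)$ for each unused $x$. The resulting network is plain and has the same excess. Take $b=b_1b_2$. □

### 4.3 REFINEMENT WITH RIGID PLATES

**Lemma 5.** *There are absolute constants $K_2$ and $\rho_0$ with the following property. Let $\rho\ge\rho_0$ be an integer and let $\rho(m+1)\le M<\rho(m+2)$. Any plain $K_1$-network on $V_m$ with gain $\Gamma$ yields a $K_2$-network on $V_M$ with the same excess and gain*

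$$C\Gamma\log\rho+\rho^C.$$

**Proof:** Call the fine sites $\rho v$, $v\in V_m$, *junctions*, and put $\zeta(v)=z(\rho v)/\rho$. We join neighboring junctions by regions called *plates*, on which the rows force $z$ to be nearly affine. The transverse slope of a plate will carry a number from one junction to the next.

*Step 1: the plates.* Each coarse edge receives a *reference* plate. A pure coarse difference will be read at the middle site of its stencil, and the mixed difference at $v$ will be read at $v+(1,0)$. For each old row and each difference occurring in it, choose a shortest lattice path from the reading site to the site of the row. Give every edge of this path its own *carrier* plate. The number of plates on any edge is at most an absolute constant $H$.

For a horizontal edge, take its left junction as origin. Put $h(t)=\min(t,\rho-t)$, $\beta=1/(100H)$, and $t_1=100/\beta$. Define

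$$t_{i+1}=\min\{t_i+\beta h(t_i)/2,\ \rho-t_1\},$$

stopping when $t_k=\rho-t_1$. Then $k\le C\log\rho$. The $j$th plate on the edge is $S=Q_1\cup\cdots\cup Q_k$, where the lattice square $Q_i$ has half-side $\lfloor\beta h(t_i)\rfloor$ and is centered at a site nearest to $(t_i,\ jh(t_i)/(4H))$. For vertical edges, exchange the coordinates.

The side of each square is comparable to its distance from the nearest junction. Consecutive squares share a square of comparable side, and the doubled squares $2Q_i$ have bounded overlap. They lie in the region

$$|x_2-jh(x_1)/(4H)|\le3\beta h(x_1).$$

Hence the doubled squares of distinct plates are disjoint, and they contain no junction. The two end squares have bounded size and lie within bounded distance of their junctions.

*Step 2: rows inside a plate.* By the differences of $S$ we mean those with stencil in some $Q_i$, and $\|\nabla^2z\|_S$ denotes their norm. They span the $(|S|-3)$-dimensional space of forms on $\mathbb R^S$ that annihilate affine functions.

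Let $v$ be the left or lower end of $S$ and $v'$ the other end. Let $p_{S,v}$ and $p_{S,v'}$ be the least squares affine fits on the end squares. Define three forms by

$$\Phi_S=\left(\nabla(p_{S,v}-p_{S,v'}),\ \rho^{-1}(p_{S,v}-p_{S,v'})(\rho v)\right).$$

Apply (2.3) to the fits on $Q_i$ and $Q_{i+1}$, and compare them on the overlap. Their slopes differ by at most $C(\|\nabla^2z\|_{Q_i}+\|\nabla^2z\|_{Q_{i+1}})$. Their values within distance $2\rho$ of $\rho v$ differ by at most $C\rho$ times this amount. Summing along the chain gives

$$|\Phi_S|\le C\sqrt{\log\rho}\,\|\nabla^2z\|_S,\qquad \|z-p_{S,v}\|_S\le\rho^C\|\nabla^2z\|_S. \tag{4.2}$$

The three forms are independent. Indeed, each unit vector is the value of $\Phi_S$ at a function that is affine on $Q_1$, zero elsewhere, and bounded by $C\rho$.

Complete $\Phi_S$ to a basis with $|S|-6$ differences of $S$, chosen to maximize the absolute determinant. By Cramer's rule, every difference of $S$ has coefficients at most one in absolute value on the chosen differences. Evaluating at the three functions just described bounds its coefficients on $\Phi_S$ by $\rho^C$.

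Take the chosen differences as rows. By (4.2), each component of $\Phi_S$ is a combination of differences of $S$ with coefficient norm at most $C\sqrt{\log\rho}$. Add these three rows and split them over $S$ with $\epsilon=1/\rho$. Let $f_S$ and $s_S$ collect the resulting row values and auxiliary variables. Since $|S|\le\rho^2$, (4.1), (4.2), and the coefficient bounds give

$$|\Phi_S|\le C\sqrt{\log\rho}\,\|f_S\|,\qquad \|\nabla^2z\|_S+\|z-p_{S,v}\|_S+\|s_S\|\le\rho^C\|f_S\|. \tag{4.3}$$

Neither bound involves $\Gamma$.

*Step 3: rows at the junctions.* At either end $u$ of $S$, let $\alpha_{S,u}$ and $\tau_{S,u}$ be the components of $\nabla p_{S,u}$ along and across the edge. For the reference plate of an edge $e$, write $\alpha_{e,u}$ and $\tau_{e,u}$. The *signal* at $u$ of a carrier $S$ on $e$ is $\tau_{S,u}-\tau_{e,u}$.

Each coarse difference has a *reading*. For a pure difference centered at $u$, it is $\alpha_{e_+,u}-\alpha_{e_-,u}$, where $e_-$ and $e_+$ are the two consecutive collinear edges. For the mixed difference at $v$, put $u=v+(1,0)$. Its reading is $\sqrt2(\alpha_{e',u}-\tau_{e,u})$, where $e$ joins $v$ to $u$ and $e'$ joins $u$ to $u+(0,1)$.

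Add the following rows.

(a) For every plate and each of its ends $u$, add $p_{S,u}(\rho u)-z(\rho u)$.

(b) For every edge $e$ with left or lower end $v$, add $\tau_{e,v}-\alpha_{e',v}$. Here $e'$ is the perpendicular edge at $v$, taken forward when possible.

(c) For every carrier, add its signal at its starting junction minus the preceding carrier's signal there. For the first carrier of a path, subtract the reading instead.

(d) Add every old row, with each difference replaced by the last signal on its path, or by the reading if the path is empty.

These rows have bounded range and coefficients, and they annihilate affine functions. Finally, fill outside the union $U$ of the plates and junctions. We obtain a $K_2$-network with $K_2$ absolute.

Before splitting, each plate accounts for $(|S|-6)+3+2+1=|S|$ rows. Each filled site accounts for one row, and the junctions replace the old sites. The excess is therefore unchanged.

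*Step 4: the coarse field.* Let $\eta$ collect all the $\Phi_S$ and the values of the rows (a)–(d). By (4.3), $\|\eta\|\le C\sqrt{\log\rho}\,\|f\|$. The following equalities hold near $v$ up to errors of size $C\|\eta\|_{[v]}$.

- By (a) and $\Phi_S$, each longitudinal slope equals the corresponding first difference of $\zeta$.
- By (b) and $\Phi_S$, the transverse slope of a reference plate starting at $v$ equals that of $\pi_v$, at both ends.
- Consequently, each reading equals its coarse difference. By (c) and $\Phi_S$, so does each signal on its path.

By (d), the old rows evaluated at $\zeta$ have norm at most $C\|\eta\|$. Thus

$$\|\nabla^2\zeta\|\le C\Gamma\|\eta\|,\qquad |\nabla p_{S,v}-\nabla\pi_v|\le C(\|\nabla^2\zeta\|_{[v]}+\|\eta\|_{[v]}). \tag{4.4}$$

*Step 5: the fine field.* Put

$$z_0(x)=\rho\,\mathcal I\zeta(x/\rho),\qquad g_S=p_{S,v}-z_0,\qquad \mu_S=\|\nabla^2\zeta\|_{[v]}+\rho\|\eta\|_{[v]}.$$

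By (2.4), $\|\nabla^2z_0\|\le C\|\nabla^2\zeta\|$. At both junctions of $S$, (a) and $\Phi_S$ give $|g_S|\le C\mu_S$. Within distance $2\rho$ of $\rho v$, (2.4) and (4.4) give $|\nabla g_S|\le C\mu_S$ and $|\nabla^2g_S|\le C\mu_S/\rho$. If $Q_i$ has side $\ell_i$, it follows that

$$|\nabla^jg_S|\le C\mu_S\ell_i^{1-j}\quad\text{on }2Q_i,\qquad j=0,1,2.$$

Let $\varphi_i$ be a smooth cutoff that equals one on $Q_i$ and is supported in $2Q_i$. Put $\varphi_S=1-\prod_i(1-\varphi_i)$. Bounded overlap gives $|\nabla^j\varphi_S|\le C\ell_i^{-j}$ on $2Q_i$. Hence the second derivatives of $\varphi_Sg_S$ are at most $C\mu_S/\ell_i$ there, and each square contributes at most $C\mu_S^2$ to the sum of squared differences.

The function $\tilde z=z_0+\sum_S\varphi_Sg_S$ therefore satisfies

$$\|\nabla^2\tilde z\|\le C\sqrt{\log\rho}\,(\|\nabla^2\zeta\|+\rho\|\eta\|)\le C(\Gamma+\rho)\log\rho\,\|f\|.$$

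It equals $z$ at the junctions and $p_{S,v}$ on each plate. By (4.3), both $\|z-\tilde z\|_U$ and $\|s\|$ are at most $\rho^C\|f\|$. Lemma 3 with $\ell=C\rho$ completes the proof. □

### 4.4 ITERATION

Let $b$ be given by Lemma 4 for $K=K_2$. When $m\ge4b\rho$, Lemmas 5 and 4 turn a plain $K_1$-network of side $\lfloor m/(b\rho)\rfloor-1$ into one of side $m$. The excess is preserved, and a gain $\Gamma$ becomes $C\Gamma\log\rho+\rho^C$.

Starting from the desired side $m$, reduce the side in this way until it reaches a value $m_0\le\max(\sqrt{q/2},4b\rho)$. There are two starting networks.

- If $m_0\le\sqrt{q/2}$, take all the differences as rows. The gain is one and the excess is at most $2m_0^2\le q$.
- Otherwise, take all mixed differences, the $D_1^2z$ along the bottom edge, and the $D_2^2z$ along the left edge. These are $m_0^2-3$ rows. They determine $z$ up to an affine function by summation, so the gain is at most $m_0^C\le\rho^C$.

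Put $L_0=\max\{3,\log(m^2/(q+1))\}$. The number of refinements is at most $1+CL_0/\log\rho$, so the final gain satisfies

$$\log\Gamma\le C\log\rho+CL_0\frac{\log\log\rho}{\log\rho}.$$

Choose $\rho=\lceil\max\{\rho_0,\exp(\sqrt{L_0\log L_0})\}\rceil$. We obtain a factor with range at most $r_0:=2K_1+2$, excess at most $q$, and

$$\kappa\le\exp\{C(L_0\log L_0)^{1/2}\}. \tag{4.5}$$

### 4.5 LONGER STENCILS

If the range may grow with the refinement ratio, the cost of refining is bounded.

**Lemma 6.** *Let $h\ge32$ be an integer and $\lfloor M/h\rfloor=m\ge3$. A factor $B$ on $V_m$ with range at most $r_0$ and distortion $\kappa$ yields a factor on $V_M$ with range at most $C_3h$, the same excess, and distortion at most $C\kappa$. Here $C_3\ge3$ is absolute.*

**Proof:** Put $o=\lfloor h/2\rfloor(1,1)$. Let $Rz(v)$ be the average of $z$ over the square with center $hv-o$ and half-side $\lfloor h/8\rfloor$. Define

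$$e(x)=z(x)-(\mathcal IRz)((x+o)/h),\qquad \|e\|_h^2=\sum_{j=0}^2h^{2j-4}\|\nabla^je\|^2.$$

The interpolant is affine on each averaging square, so $Re=0$. Applying (2.3) on squares of side $Ch$, and (2.4) for the reverse inequality, gives

$$\|\nabla^2z\|^2\asymp h^{-2}\|\nabla^2Rz\|^2+\|e\|_h^2, \tag{4.6}$$

where $\asymp$ means equality up to absolute factors.

We next find local coordinates for $e$. In one dimension, set $T_0=0$ and $T_m=I$. For $0<i<m$, let $T_iz=z$ at the sites up to $ih$, and let

$$T_iz(ih+j)=\vartheta(j/h)\{3z(ih-j)-2z(ih-2j)\},\qquad j>0.$$

Here $\vartheta$ is smooth, equals one on $(-\infty,0]$, and vanishes on $[1/8,\infty)$. The right side is read as zero wherever $\vartheta$ vanishes. Comparing supports shows that $T_iT_{i'}=T_{\min(i,i')}$. Hence

$$\Delta_v=(T_{v_1}-T_{v_1-1})\otimes(T_{v_2}-T_{v_2-1}),\qquad v\in V_m,$$

are mutually annihilating projections with sum $I$. Each reads and writes only within distance $Ch$ of $hv$.

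The reflection reproduces affine functions. Its differences of order at most two are bounded combinations of differences of the same order of $z$. The product rule then shows that $\Delta_v$ is uniformly bounded for $\|\cdot\|_h$. Locality and bounded overlap give

$$\|e\|_h^2\asymp\sum_v\|\Delta_ve\|_h^2. \tag{4.7}$$

Moreover, $\Delta_vz=z$ on the averaging square of $v$. So $\Delta_ve$ lies in the subspace $X_v$ of the image of $\Delta_v$ on which that average vanishes. This subspace has codimension one in the image, and therefore $\sum_v\dim X_v=M^2-m^2$.

Normalize $B$ by (2.1). Take as rows $h^{-1}BRz$ and the coordinates of each $\Delta_ve$ in a basis of $X_v$ that is orthonormal for $\|\cdot\|_h$. The range and excess are as claimed, and (4.6) and (4.7) give the distortion. □

**Proof of Theorem 2:** If $r<32C_3$, use (4.5), for which $L_0\le L+C$. Otherwise put $h=\lfloor r/C_3\rfloor$. Apply (4.5) on the lattice of side $\lfloor m/h\rfloor\ge3$, where again $L_0\le L+C$, and then apply Lemma 6. □

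## 5. SUMMARY AND FUTURE WORK

On a square lattice with free edges, a factor of bounded range and full rank cannot match the thin-plate penalty up to a constant. Allowing $o(n)$ redundant rows does not change this, so bounded range and bounded distortion force the determinant in (2.2) to have order proportional to $n$. The polynomial loss of stencils with a fixed period, however, can be avoided.

When $N$ diverges, our two bounds do not match. We do not know whether a power of $\log N$ is attainable. The construction is an existence result: its constants are large, and we make no claim about its performance on lattices of practical size.

Our comparison concerns the unweighted forms and factors that annihilate planes. Comparisons under spatially varying weights, and for priors that agree with the thin-plate prior only after a linear trend is removed, remain to be studied.
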